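# Mixed Equilibria of Potential Integer Programming Games: CLS-Completeness with a Constant Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Integer Programming Game looks easy when it has few variables, its players share one objective, and each best response is a convex problem. We prove that such games are as hard as gradient descent on arbitrary circuits. There is an absolute constant $m_0$ such that computing a mixed Nash equilibrium is CLS-complete for two players who each control $m_0$ box-constrained integer variables and minimize the same sum of squares of bi-affine functions. An instance consists of a constant number of integers written in binary, and best responses take polynomial time. Hardness persists with additive error one. We also prove the matching upper bound for approximate equilibria of all games with a player-convex polynomial potential, when the number of players, the dimension and the degree are fixed.

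## 1 Introduction

In an Integer Programming Game (IPG), each player solves an integer program whose objective depends on the other players' choices. Several general algorithms for IPGs rely on a best-response subroutine. In the ZERO Regrets algorithm of Dragotto and Scatamacchia [10], this subroutine is a separation oracle: it either certifies a Pure Nash Equilibrium (PNE) or cuts off the current profile. In linear optimization, efficient separation implies efficient optimization [17]. It is natural to ask when an efficient oracle also leads to an equilibrium.

Fixed dimension is the first place to look, because convex integer programs of fixed degree are then tractable [18,20]. We make two further concessions. The game has a potential, so that a PNE exists and improving moves never cycle. Moreover, we accept any equilibrium, including a mixed one.

**Definition 1 (Potential IPG).** Each player $i=1,\dots,n$ solves
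$$\min_{x^i}\{\Phi(x^i,x^{-i}) : x^i\in\mathcal X^i\},$$
where $\mathcal X^i\neq\emptyset$ is the set of integer points of a rational polytope in $\mathbb R^m$, and $\Phi$ is an integer polynomial of degree at most $d$. The game is *player-convex* if $\Phi(\cdot,x^{-i})$ is convex on $\mathbb R^m$ for all $i$ and $x^{-i}$. It is a *least-squares game* if $n=2$, both polytopes are boxes, and
$$\Phi(x^1,x^2)=\sum_j \ell_j(x^1,x^2)^2,$$
where each integer polynomial $\ell_j$ is affine in $x^1$ for fixed $x^2$, and affine in $x^2$ for fixed $x^1$.

Adding a function of $x^{-i}$ to the objective of player $i$ changes no equilibrium. The definition therefore covers exact potential games [26] with a polynomial potential. Least-squares games are player-convex and have degree at most four.

**Theorem 1.** *There are absolute constants $m_0,m_1$ such that, with all data written in binary:*

*(i.) Computing a mixed equilibrium of a least-squares game with $m_0$ variables per player and $m_1$ squares is CLS-complete. It remains CLS-hard if each objective is strictly convex in its player's variables and an additive error of $1$ is allowed.*

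*(ii.) For all fixed $n\ge2$, $m\ge m_0$ and $d\ge4$, computing an $\varepsilon$-equilibrium of a player-convex potential IPG, with $\varepsilon$ in the input, is CLS-complete.*

*Literature.* Köppe et al. [22] introduced IPGs. In fixed dimension, they enumerate PNEs with polynomial delay for a class of piecewise linear payoffs. In variable dimension, equilibrium existence is $\Sigma_2^p$-complete [6], even for PNEs of knapsack games [10]. Best-response methods have been analyzed for mixed-integer potential games [28], for convex quadratic games on lattices [29], and for general IPGs with restarts [23]. Ari and Hildebrand [2] recently gave a polynomial algorithm for bounded integer quadratic programming in fixed dimension. A global minimizer of $\Phi$ is a PNE, so their algorithm handles $d=2$.

Daskalakis and Papadimitriou [8] introduced CLS. Fearnley et al. [13] proved that it equals PPAD $\cap$ PLS and captures gradient descent. Babichenko and Rubinstein [3] proved completeness for mixed equilibria of congestion games, whose pure equilibria are PLS-complete [12]. Later work treats quadratic programs [14] and network congestion and coordination games [1]. Kontogiannis et al. [21] prove PLS-hardness for local pure equilibria of continuous common-interest games with scalar actions. In these results, either the number of variables grows or the objective is specified by a circuit or machine of growing size.

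Hardness with constantly many integers is known for decision problems, from Manders and Adleman [25] to Nguyen and Pak [27]. In particular, globally minimizing a quartic in two integer variables is NP-hard [9]. Those results ask whether a particular kind of point exists. Here, we must ensure that *every* equilibrium, pure or mixed, solves the original problem.

*Contributions.* The proof has three parts.

(i.) We construct a smooth function of three variables whose approximate stationary points are CLS-hard to find. It is computed by a constant number of sums, products and evaluations of one fixed periodic spline. The construction uses reversible computation [5], the quadratic congruence device of [25], and valleys in the style of [19,30]. Masking the discontinuities of rounding is also familiar from fixed-size neural networks [31].

(ii.) We turn every function of this kind into a least-squares game of constant size. The idea that penalties propagate gradients backwards is due to Fearnley et al. [14]. The new difficulty is rounding. The obvious penalty $(k-t)^2$ with $k\in\mathbb Z$ creates a local minimum at every integer $t$. We give a periodic gadget that transmits the correct derivative even when its player randomizes.

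(iii.) We prove membership in CLS. For two players, a linear program made of the equilibrium inequalities of [10] converts approximate equilibria into exact ones.

Section 2 fixes the terminology. Sections 3 and 4 prove hardness. Section 5 proves the upper bound and derives consequences, and Section 6 concludes.

## 2 Definitions

*Equilibria and Regrets.* A mixed strategy is a finite list of pure strategies, called its *atoms*, with positive rational probabilities. Players randomize independently. The *regret* of a strategy is its expected cost minus the cost of a best response. In an *$\varepsilon$-equilibrium*, every player's mixed strategy has regret at most $\varepsilon$. An *equilibrium* has $\varepsilon=0$.

A point $z$ of a box is an *$\varepsilon$-KKT point* of $f$ if, for every $j$, we have $\partial_jf(z)\le\varepsilon$ unless $z_j$ is at its lower bound, and $\partial_jf(z)\ge-\varepsilon$ unless $z_j$ is at its upper bound.

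*Layered Graphs.* A *layered graph* has finitely many nodes $(k,u)\in\mathbb Z_{\ge0}^2$, where $k$ is the *layer* and $u$ the *label*. Arcs go from one layer to the next, and all in- and out-degrees are at most one. One node of layer $0$ is the *origin*. An *end* is a node without a successor, or a node other than the origin without a predecessor. In the problem LINE, Boolean circuits recognize the nodes and compute their neighbors, and we must find an end.

We use the following published results.

**Fact 1** [13,16]. CLS $=$ PPAD $\cap$ PLS, and END-OF-POTENTIAL-LINE is complete for this class.

The Appendix gives the routine reduction from that problem to LINE.

**Fact 2** [18,20]. In fixed dimension and degree, a convex polynomial with rational coefficients can be minimized over the integer points of a rational polytope in polynomial time.

**Fact 3** [11]. Let $F$ map a rational box to itself, be computable in polynomial time, and have a Lipschitz constant of polynomial bit length. Finding $\mu$ with $\|F(\mu)-\mu\|_\infty\le h$, for $h>0$ given in binary, is in PPAD.

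All numbers chosen in our reductions have polynomial bit length and are computed in polynomial time. This includes those described as large or small enough.

## 3 Short Programs and a Hard Landscape

### 3.1 Short Programs

**Definition 2 (Short Program).** A *short program* is a straight-line program over the integers whose number of instructions is bounded by an absolute constant. Each instruction is an addition, a subtraction, a multiplication, or a division $\lfloor\cdot/R\rfloor$ by a positive integer constant $R$. The constants in the program may depend on the instance.

Short programs compute remainders modulo constants. They also compare numbers of known size: if $|a|<R$, then $\lfloor a/R\rfloor$ is $-1$ for $a<0$ and $0$ otherwise. Hence they can perform constantly many tests and case distinctions. The next lemma lets them handle many bits at once.

**Lemma 1.** *Let $s\ge1$ and $C\ge2$ be integers. For $i\le s$, let $M_i$ be the least power of the $i$-th prime exceeding $sC$, and let $M=\prod_iM_i$. For $w\in\{0,1\}^s$, put $\langle w\rangle=\sum_iw_iM/M_i$, and let $E=\langle 1,\dots,1\rangle$.*

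*(i.) The map $w\mapsto\langle w\rangle$ is a bijection onto the integers $v\in[0,M)$ with $v(v-E)\equiv0\pmod M$.*

*(ii.) For every $c\in\mathbb Z^s$, one can compute an integer $A\in[0,M)$ such that $\lfloor CA\langle w\rangle/M\rfloor\equiv c^\top w\pmod C$ for all $w$.*

*Proof.* Since $\sum_i1/M_i<1/C$, every $\langle w\rangle$ lies in $[0,M)$. Modulo the prime power $M_i$, the number $E$ is a unit and $\langle w\rangle\equiv w_iE$. Also, $v(v-E)\equiv0$ holds exactly when $v\equiv0$ or $v\equiv E$. The Chinese remainder theorem gives (i.).

For (ii.), choose $A\equiv\lceil c_iM_i/C\rceil\pmod{M_i}$ for all $i$. Then $A\langle w\rangle/M=\sum_iw_iA/M_i$ is congruent modulo $1$ to $c^\top w/C$ plus a number in $[0,1/C)$. Multiply by $C$ and round down. ∎

*Example 1.* For $s=C=2$, we get $M=72$, $\langle w\rangle=9w_1+8w_2$ and $E=17$. The roots of $v(v-17)$ modulo $72$ are $0,8,9,17$. For $c=(1,1)$ we take $A=68$. The four floors are $0,15,17,32$, and they have the parity of $w_1+w_2$.

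**Proposition 1.** *From an instance of LINE whose origin has a successor, one can compute integers $K,N,u_0$ and short programs $V,S,P$ with the following properties. They describe a layered graph with nodes in $\{0,\dots,K-1\}\times\{0,\dots,N-1\}$ and origin $(0,u_0)$, such that:*

*(i.) For $0\le k\le K$ and $-1\le u\le N$, the value $V(k,u)$ is $1$ at nodes and $0$ elsewhere.*

*(ii.) At each node, $S$ and $P$ take values in $\{0,\dots,N-1\}$. The successor and predecessor, when they exist, are $(k+1,S(k,u))$ and $(k-1,P(k,u))$.*

*(iii.) Every end yields an end of the original graph in polynomial time.*

*Proof.* Write the original nodes as strings $y\in\{0,1\}^b$ that contain the binary digits of their layer. Take a circuit that decides whether $y$ is a node with a successor, decides whether it is a node with a predecessor, and computes these neighbors. We may assume that each gate reads two earlier bits or their negations, $a_1$ and $a_2$, and outputs the two bits determined by
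$$a_1+a_2=2a_3+a_4 .$$
These gates are universal because $a_3=a_1a_2$.

The *transcript* $h(y)\in\{0,1\}^L$ consists of $J$ blocks. There is one block for each input bit, followed by one for each gate in topological order. Let $h_j(y)$ retain the first $j$ blocks and set the others to zero.

*Subdividing the arcs.* For an arc $e=(y,y')$, consider the sequence
$$(h(y),0),\ (h(y),h_1(y')),\ \dots,\ (h(y),h(y')),\ (h_{J-1}(y),h(y')),\ \dots,\ (0,h(y')).$$
Continue by exchanging the two halves one coordinate at a time, until $(h(y'),0)$ is reached. Call these strings $w_0(e),\dots,w_T(e)$, where $T=2J+L$. Each contains a complete transcript of $y$ or $y'$. Thus $j$ and $w_j(e)$ determine $e$, and for each $j$ the layer of $y$ is an affine function of $w_j(e)$.

Each step either exchanges two bits or adds to a block, modulo two, its prescribed value. For a gate, that value depends on two other bits. For an input bit, it is read from the neighbor computed in the other half. Hence $w_{j+1}(e)=\pi_j(w_j(e))$, where $\pi_j$ is an involution of $\{0,1\}^{2L}$ that is independent of $e$ and involves at most four coordinates.

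The new nodes are the pairs $(e,j)$ with $0\le j<T$. If the tail of $e$ has layer $\ell$, then $(e,j)$ has layer $T\ell+j$. Its successor is $(e,j+1)$ if $j<T-1$. Otherwise it is $(e',0)$, provided an arc $e'$ follows $e$; note that then $w_T(e)=w_0(e')$. The origin is $(e,0)$ for the arc leaving the old origin. This proves (iii.), and we set $K=T2^b$.

*One equation per step.* The set $\{w_j(e):e\text{ an arc}\}$ is defined within $\{0,1\}^{2L}$ by integer linear equations. For $j\le J$, they state that the first half is the transcript of a node with a successor, that the first $j$ blocks of the second half have their prescribed values, and that the remaining bits vanish. For $J\le j\le2J$, the equations are symmetric and use the predecessor. For $j\ge2J$, we only permute coordinates.

Write the equations as $g_1(w)=g_2(w)=\dots=0$, and let $g_0(w)$ be the affine function giving the layer of the tail. Take an integer $R$ larger than all $|g_i(w)|$ and $|g_0(w)-\ell|$, for binary $w$ and $0\le\ell\le2^b$. Put $\alpha_j=\sum_{i\ge0}R^ig_i$. Then $\alpha_j(w)=\ell$ if and only if $w=w_j(e)$ for an arc $e$ with tail in layer $\ell$. Choose $C>16$ larger than all $|\alpha_j(w)-\ell|$, so that this equation can be tested modulo $C$. Apply Lemma 1 with $s=2L$.

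*Labels and tables.* Let $B>2M+T+1$ be a power of two, and put $Y=B^{T+1}$ and $N=Y^3$. The label of $(e,j)$ is
$$\langle w_j(e)\rangle+YB^j+Y^2B^{T-j}.$$
On input $(k,u)$, the program $V$ writes $k=T\ell+j$ with $0\le j<T$. It checks $0\le u<N$ and extracts the base-$Y$ digits $v,c,c'$ of $u$. It then tests
$$cc'=B^T,\qquad c\equiv1+j(B-1)\pmod{(B-1)^2}.$$
These conditions make $c$ a power of two congruent to $1$ modulo $B-1$, so $c=B^i$ with $i\le T$. Since $B^i\equiv1+i(B-1)$ modulo $(B-1)^2$, they hold exactly when $(c,c')=(B^j,B^{T-j})$.

Once $c=B^j$ is available, any table $a_0,\dots,a_{T-1}$ of integers in $[0,B)$ can be read with constantly many instructions:
$$a_j=\lfloor Zc/B^T\rfloor \bmod B,\qquad\text{where } Z=\sum_ia_iB^{T-i}.$$
The program checks by Lemma 1(i.) that $v=\langle w\rangle$ for some $w$. It looks up the multiplier $A$ for the linear part of $\alpha_j$, and the constant term of $\alpha_j$ modulo $C$. Finally, it tests $\alpha_j(w)\equiv\ell\pmod C$ by Lemma 1(ii.). This proves (i.).

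The program $S$ reads the bits involved in $\pi_j$ in the same way, as one linear function with values in $\{0,\dots,15\}$. The number $M+\langle\pi_j(w)\rangle-\langle w\rangle\in[0,B)$ depends only on this value and on $j$, so sixteen tables provide it. The program thus computes $\langle\pi_j(w)\rangle$. It replaces $(c,c')$ by $(Bc,c'/B)$, or by $(1,B^T)$ when $j=T-1$, and reassembles the label. The program $P$ does the same with $\pi_{j-1}$ and the preceding pair $(c,c')$, where indices are taken modulo $T$. This proves (ii.). ∎

### 3.2 The Landscape

We next dig a valley along each path of the graph of Proposition 1. Write $s_+=\max\{s,0\}$, and define
$$\lambda(s)=36\Big[(s+\tfrac14)_+^3-3(s+\tfrac1{12})_+^3+3(s-\tfrac1{12})_+^3-(s-\tfrac14)_+^3\Big].$$
This $C^2$ function is $0$ for $s\le-\frac14$ and $1$ for $s\ge\frac14$, and it satisfies $0\le\lambda'\le5$. Put
$$\chi(s)=\lambda(s+\tfrac12)-\lambda(s-\tfrac12),\qquad \kappa(p)=(1-16\|p\|^2)_+^3\quad(p\in\mathbb R^2).$$
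The function $\chi$ is $1$ for $|s|\le\frac14$ and $0$ for $|s|\ge\frac34$. Its integer translates sum to one.

A node $\nu=(k,u)$ with $k$ even has the moving *center*
$$c_\nu(t)=\big(u,\ P(k,u)+\lambda(t-k)\,(S(k,u)-P(k,u))\big).$$
For $k$ odd, we exchange the two coordinates. The *tube* of $\nu$ is the closed set
$$\{(t,p):|t-k|\le\tfrac34,\ \|p-c_\nu(t)\|\le\tfrac14\}.$$
Tubes of the same layer are disjoint. A node of layer $k$ and its successor have the same center for $t\in[k+\frac14,k+\frac34]$.

Let $p_0$ be the center of the origin at $t=0$, and let $\eta=1/(1000N^2)$. On $D=[0,K]\times[-1,N]^2$, define
$$f(t,p)=t+\eta\|p-p_0\|^2-(2t+1)\sum_{\nu=(k,u)}\chi(t-k)\,\kappa(p-c_\nu(t)).\tag{1}$$

**Proposition 2.** *Every $(\eta/4)$-KKT point of $f$ on $D$ lies in the tube of an end. That end can be found from the point in polynomial time.*

*Proof.* Rounding the coordinates gives at most two candidate nodes whose tubes can contain a given point. This proves the second statement. For the first, suppose that an $(\eta/4)$-KKT point $(t,p)$ lies in no tube of an end.

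If it lies in no tube at all, the sum in (1) vanishes nearby and $\partial_tf=1$.

Otherwise, it lies in the tube of some $\nu=(k,u)$. If $|t-k|\ge\frac14$, then $\nu$ has a neighbor on the side of $t$, and the two share their center at time $t$. We may therefore assume $|t-k|\le\frac12$. The weights of $\nu$ and its neighbor sum to one, and no further tube contains the point. Near the point, the sum in (1) thus equals $\kappa(p-c_\nu(t))$.

Put $\Delta=p-c_\nu(t)$ and $y=1-16\|\Delta\|^2\in[0,1]$. Then $\nabla\kappa=-96y^2\Delta$, and
$$\nabla_pf=2\eta(p-p_0)-(2t+1)\nabla\kappa,\qquad \partial_tf=1-2y^3+(2t+1)\nabla\kappa\cdot c_\nu'(t).$$
The point $p$ is interior to $[-1,N]^2$, so the KKT conditions give
$$\|(2t+1)\nabla\kappa\|\le4\eta N=\frac1{250N}.$$
Since $\|c'_\nu\|\le5N$, we obtain $|\partial_tf-(1-2y^3)|\le\frac1{50}$. The same bound excludes $\frac12\le y\le\frac{15}{16}$, because there $\|\Delta\|\ge\frac1{16}$ and $\|\nabla\kappa\|\ge\frac32$. Hence either $y<\frac12$ and $\partial_tf>\frac12$, or $y>\frac{15}{16}$ and $\partial_tf<-\frac12$.

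In every case $|\partial_tf|>\frac12$, so $t\in\{0,K\}$. No tube reaches $t=K$, and there $\partial_tf=1$ violates the KKT conditions. Hence $t=0$ and $\partial_tf>0$.

Every node of layer $0$ other than the origin is an end. The point therefore lies in no tube, or in the tube of the origin with $y<\frac12$. In both cases $\|p-p_0\|^2>\frac1{32}$, and $\nabla_pf$ is $p-p_0$ times a scalar that is at least $2\eta$. Some coordinate of $p-p_0$ exceeds $\frac18$ in absolute value. Moving that coordinate towards $p_0$ is feasible and decreases $f$ at a rate greater than $\eta/4$. This is a contradiction. ∎

### 3.3 A Network of Constant Size

Let $q(y)=y^2(1-y)^2$, and let $\sigma(s)=q(\{s\})$, where $\{s\}=s-\lfloor s\rfloor$. The spline $\sigma$ is periodic and $C^2$. A *network* is a sequence of real-valued wires. The first three are inputs. Each later wire is a rational affine function of earlier wires, a product of two earlier wires, or $\sigma$ of an earlier wire. One wire is the output.

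**Proposition 3.** *On $D$, the function $f$ is computed exactly by a network whose number of wires is bounded by an absolute constant. The network is constructed in polynomial time.*

*Proof.* For $|s|\le1$ we have $\sigma(s)=s^2-2|s|^3+s^4$. After scaling, a network of constant size therefore computes $s_+^3=(s^3+|s|^3)/2$ on any given interval. This provides $\lambda$, $\chi$ and $\kappa$.

If $\{s\}\le1-3h$, then $\sigma$ is a single quartic on $[s,s+3h]$, and
$$\sigma(s+3h)-3\sigma(s+2h)+3\sigma(s+h)-\sigma(s)=h^3\big(24\{s\}+36h-12\big).$$
Solving for $\{s\}$ gives a network that outputs $\lfloor s\rfloor$ for all such $s$. With $h=1/(3R)$, it computes $\lfloor a/R\rfloor$ for every integer $a$. Networks of constant size therefore evaluate $V$, $S$ and $P$ on integer inputs. With $h=\frac1{30}$ and argument $s+\frac12$, we obtain a network $\operatorname{rd}(s)$ that returns the nearest integer whenever $\operatorname{dist}(s,\mathbb Z)\le\frac25$.

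The spline $\sigma$ is a strictly increasing function of $\operatorname{dist}(s,\mathbb Z)$. Composing it with an affine map and with $\lambda$ gives a network $\omega(s)$ that equals $1$ when this distance is at most $\frac38$, and $0$ when it is at least $\frac25$.

Set $k=2\operatorname{rd}(t/2)$ and $u=\operatorname{rd}(p_1)$. We claim that the even layers contribute
$$\omega(t/2)\,\omega(p_1)\,V(k,u)\,\chi(t-k)\,\kappa\big(p-c_{(k,u)}(t)\big)$$
to the sum in (1). If one of the two factors $\omega$ vanishes, so does every even summand. Otherwise both roundings are correct, and $(k,u)$ is the only pair that can contribute. If it does contribute, both factors $\omega$ equal one. This proves the claim. For the odd layers, use $(t-1)/2$ and $p_2$, with $k=1+2\operatorname{rd}((t-1)/2)$. ∎

## 4 The Game and its Equilibria

Let $f$ now be the function of any network of constant size, on a box $D$ with integer endpoints. We first build a game with real variables and then make them integer.

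*The Wires.* Let $\tau(s)=\operatorname{dist}(s,2\mathbb Z)$, so that $\sigma=q\circ\tau$. Replace each $\sigma$-gate by a *block*: a $\tau$-gate followed by affine and product gates that compute $q$. Only the output of a block is used outside it.

Player 1 controls all these wires. After each of them, insert a copy, which is an identity gate controlled by player 2. Every product reads its second factor from a copy. Number the wires in order, write $\gamma_g$ for the function of gate $g$, and let $o$ be the output wire.

The inputs range over $D$. Each other wire $z_g$ ranges over an interval $[-R_g,R_g]$. The integer $R_g$ exceeds by at least one the maximum of $|\gamma_g|$ over the intervals of the earlier wires.

*The Trackers.* For each $\tau$-gate $g$, with input wire $i(g)$, player 2 also controls a *tracker* $\xi_g$. It ranges over an interval with odd integer endpoints that contains the interval of wire $i(g)$. For a small $\delta>0$, both players minimize
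$$\Phi_0=\delta z_o+\sum_{g\text{ affine or product}}\big(z_g-\gamma_g(z)\big)^2+\sum_{g\ \tau\text{-gate}}\Big[(\xi_g-z_{i(g)})^2+(z_g-\tau(\xi_g))^2\Big].\tag{2}$$

A tracker may randomize across a kink of $\tau$. The next lemma shows that, on average, it still behaves like a linear gate with slope in $[-1,1]$.

**Lemma 2.** *Let $I$ be an interval with integer endpoints, let $t\in I$ and $s\in\mathbb R$, and put $e=s-\tau(t)$. Suppose that every value of a random variable $\xi\in I$ minimizes*
$$H(\xi)=(\xi-t)^2+(s-\tau(\xi))^2$$
*over $I$ up to an additive error $\rho^2$. Put $r=s-\mathbb E\tau(\xi)$ and $r'=\mathbb E\xi-t$. Then $|e|\le2|r|+6\rho$, and $|r'-\theta r|\le4\rho$ for some $\theta\in[-1,1]$. If $\operatorname{dist}(t,\mathbb Z)>|e|+\rho$, one can take $\theta=\tau'(t)$.*

*Proof.* Let $\alpha=|\xi-t|$ and $\beta=s-\tau(\xi)$. If $\alpha>|\beta|$, move $\xi$ towards $t$ by $(\alpha-|\beta|)/2$. Since $\tau$ is $1$-Lipschitz, this lowers $H$ by at least $(\alpha-|\beta|)^2/2$. Hence $\alpha\le|\beta|+2\rho$.

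If $\beta e\le0$, then $\tau$ takes the value $s$ somewhere between $t$ and $\xi$. Moving there lowers $H$ by at least $\beta^2$, so $|\beta|\le\rho$. Thus all values of $\beta$ outside $[-\rho,\rho]$ have the same sign, and $\mathbb E|\beta|\le|r|+2\rho$. It follows that
$$|r'|\le\mathbb E\alpha\le|r|+4\rho,\qquad |e|\le\mathbb E(\alpha+|\beta|)\le2|r|+6\rho .$$
The first inequality provides $\theta$.

Finally, comparison with $H(t)=e^2$ gives $\alpha\le|e|+\rho$. Under the last hypothesis, $\xi$ and $\xi^*=t+\tau'(t)e/2$ therefore lie on the same linear piece of $\tau$ as $t$. On this piece $H(\xi)=H(\xi^*)+2(\xi-\xi^*)^2$, so $|\xi-\xi^*|\le\rho$. The claim follows from the identity $r'-\tau'(t)r=2\,\mathbb E(\xi-\xi^*)$. ∎

**Proposition 4.** *Given $\varepsilon>0$, one can choose $\delta$ so that the following holds. From any rational mixed profile of (2) whose atoms all have regret at most $\delta^4$, an $\varepsilon$-KKT point of $f$ on $D$ can be computed in polynomial time.*

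*Proof.* Let $\Lambda\ge2$ bound the absolute values of all gate coefficients and interval endpoints. The number of wires is constant, so every factor hidden by $O(\cdot)$ below is at most a fixed power of $\Lambda$. In particular, it is independent of $\delta$.

*The wires are concentrated.* Against the opponent's mixed strategy, the cost of player 1 is a convex quadratic $Q_1$ in its wires. Up to a constant, the cost of player 2 is a convex quadratic $Q_2$ in its wires, plus one function $H$ as in Lemma 2 for each tracker. The parameters of that function are $t=\mathbb Ez_{i(g)}$ and $s=\mathbb Ez_g$.

Because of the terms linking each wire to its copy, both Hessians dominate twice the identity. Let $z^*$ collect the minimizers of $Q_1$ and $Q_2$ over their boxes. It is computable in polynomial time. By strong convexity, every wire of every atom is within $\delta^2$ of its value in $z^*$. Moreover, Lemma 2 applies to each tracker with $\rho=\delta^2$. Let $\theta_g$ be the slope it provides.

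Define the residuals by $r_g=z_g^*-\gamma_g(z^*)$ for affine and product gates, $r_g=z^*_g-\mathbb E\tau(\xi_g)$ for $\tau$-gates, and $r_g=0$ for inputs. For affine and product gates, put $D_{gj}=\partial_j\gamma_g(z^*)$. For a $\tau$-gate, put $D_{gj}=\theta_g$ if $j=i(g)$, and $D_{gj}=0$ otherwise.

Let $\Gamma_j$ be the derivative with respect to $z_j$, at $z^*$, of the quadratic of the player who controls wire $j$. Differentiating (2), and using concentration and Lemma 2, we get
$$\Gamma_j=\delta\,\mathbf 1_{j=o}+2r_j-2\sum_{g>j}r_gD_{gj}+O(\delta^2).\tag{3}$$

*The residuals are small.* We show $\Gamma_j=0$ and $r_j=O(\delta)$ for all non-input wires, by backward induction. If the later residuals are $O(\delta)$, then (3) reads $\Gamma_j=2r_j+O(\delta)$. At the upper endpoint of its interval, wire $j$ would have $r_j\ge1$ and so $\Gamma_j>0$. This contradicts minimality. The lower endpoint is excluded symmetrically. Hence $\Gamma_j=0$ and $r_j=O(\delta)$.

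Lemma 2 now gives $z_g^*=\tau(z^*_{i(g)})+O(\delta)$ at each $\tau$-gate. Let $\hat z$ be the exact evaluation of the network on the inputs of $z^*$. Forward induction gives $z^*=\hat z+O(\delta)$.

*The residuals carry the gradient.* Put $\mu_g=-2r_g/\delta=O(1)$. By (3),
$$\mu_j=\mathbf 1_{j=o}+\sum_{g>j}\mu_gD_{gj}+O(\delta)$$
for non-input wires. For an input wire, the same right-hand side equals $\Gamma_j/\delta$. By substitution, $\Gamma_j/\delta$ is then, up to $O(\delta)$, the sum over all paths from $j$ to $o$ of the product of the entries $D$ along the path. At a further cost of $O(\delta)$, we evaluate the derivatives of affine and product gates at $\hat z$.

Consider a block with $\tau$-gate $g$ and input $\hat s=\hat z_{i(g)}$. The paths through it contribute the factor $q'(\tau(\hat s))\,\theta_g$. We claim that
$$q'(\tau(\hat s))\,\theta_g=\sigma'(\hat s)+O(\delta).\tag{4}$$
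The tracker's parameters satisfy $t=\hat s+O(\delta)$ and $e=O(\delta)$. Both $q'\circ\tau$ and $\sigma'$ are Lipschitz, so it suffices to prove (4) at $t$. If $\operatorname{dist}(t,\mathbb Z)>|e|+\rho$, then $\theta_g=\tau'(t)$ and (4) is the chain rule. Otherwise $\operatorname{dist}(t,\mathbb Z)=O(\delta)$, and both sides are $O(\delta)$ because $q'(0)=q'(1)=0$.

By (4) and the chain rule for the original network,
$$\Gamma_j/\delta=\partial_jf(z^*_{\rm in})+O(\delta)$$
for each input $j$, where $z^*_{\rm in}$ is the input part of $z^*$. Since $z^*$ minimizes $Q_1$, the numbers $\Gamma_j$ satisfy the KKT sign conditions exactly. Thus $z^*_{\rm in}$ is an $O(\delta)$-KKT point of $f$. It suffices to take $\delta=\min\{\varepsilon,1\}\Lambda^{-c}$ for a large enough constant $c$. ∎

*The Integer Formulation.* Restrict all wires and trackers to multiples of $1/U$, and represent each wire by its integer numerator. Choose the integer $U$ so large that rounding one player's strategy to this grid changes $\Phi_0$ by at most $\delta^4/3$.

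Represent each tracker by a bounded integer $k$, a binary variable $b$, and four integers $u,u',v,v'\in[0,U]$. In (2), replace $\xi_g$ by $2k+(u-v)/U$ and $\tau(\xi_g)$ by $(u+v)/U$. Add the penalty
$$W^2(u+u'-Ub)^2+W^2\big(v+v'-U(1-b)\big)^2 .$$
When the penalty vanishes, $uv=0$, and the two expressions are a grid point and its value under $\tau$. Choose the bounds on $k$ so that exactly the grid points of the tracker's interval arise.

Next, replace $\delta z_o$ by $(\zeta z_o+\delta/(2\zeta))^2$, and add $(\zeta x)^2$ for every integer variable $x$. For small enough $\zeta>0$, this changes the objective by a constant plus a function with values in $[0,\delta^4/3]$. Finally, choose $W^2$ larger than one plus the oscillation of all the other terms on the box.

The resulting function $\Phi$ is a sum of constantly many squares of bi-affine functions of constantly many variables. It is strictly convex for each player. Dummy variables equalize the two dimensions, and clearing denominators gives a least-squares game.

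*Proof of Theorem 1, hardness.* By Fact 1 and the Appendix, LINE is CLS-hard. Apply the construction above to the network of Proposition 3, with $\varepsilon=\eta/4$.

Consider $\Phi$ before denominators are cleared. Suppose that all atoms of a profile have regret at most $\delta^4/3$, as they do in an exact equilibrium. No atom pays a tracker penalty. By the choice of $U$ and $\zeta$, every atom has regret at most $\delta^4$ in (2). Propositions 4, 2 and 1 then produce an end of the original graph.

Now take an $\varepsilon'$-equilibrium. For each player, the atoms with regret above $\sqrt{\varepsilon'}$ have total probability at most $\sqrt{\varepsilon'}$. We find them by Fact 2, delete them, and renormalize. The remaining atoms have regret at most $\sqrt{\varepsilon'}\,(1+2\max\Phi)$. For small enough $\varepsilon'$, the previous paragraph applies. Multiplying $\Phi$ by a large enough square clears the denominators and makes every $1$-equilibrium such an $\varepsilon'$-equilibrium.

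Hardness in part (ii.) follows by adding dummy players and variables. ∎

*Game-theoretical Interpretation.* Player 1 proposes a point together with a computation of $f$ at that point. Player 2 supplies the second factor of each product and the periodic values. The small residual at a gate acts as a price: it measures the effect of that gate on the output. At equilibrium, the prices that reach the inputs approximate the gradient of $f$. Randomization can distort a price only near a kink of $\tau$, where that price is already negligible.

## 5 The Upper Bound and Applications

### 5.1 Membership in CLS

**Proposition 5.** *Fix $n,m,d$. Computing an $\varepsilon$-equilibrium of a player-convex potential IPG is in CLS. For $n=2$, so is computing an exact equilibrium.*

*Proof.* By Fact 2, best responses to mixed strategies take polynomial time, so answers can be verified. Best-response improvement of $\Phi$ is a PLS problem whose local optima are PNEs. By Fact 1, it remains to prove membership in PPAD.

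Let $\varphi^i(x^i)$ list the monomials of degree at most $d$ in $x^i$, and let $\varphi=(\varphi^1,\dots,\varphi^n)$. Then $\Phi=\Psi\circ\varphi$ for a multilinear form $\Psi$. Expected costs therefore depend only on the *moment vector* $\mathbb E\varphi$. Take a box $\mathcal B$ with integer endpoints that contains all values of $\varphi$, and a grid of spacing $h$ on it, where $1/h$ is an integer.

For a grid point $v$ and a player $i$, run the algorithm of Fact 2 on the polynomial
$$x^i\mapsto\Psi(\varphi^i(x^i),v^{-i})+\Lambda h\,(1+\|x^i\|^2)^d .\tag{5}$$
Let $\beta^i(v)$ be its output. If it returns no point of $\mathcal X^i$ within its time bound, let $\beta^i(v)$ be a fixed feasible point.

Suppose that $v$ is within $2h$ of the moment vector of a mixed profile. The coefficients of the first term of (5) are then within $O(h)$ of those of a convex polynomial. The Hessian of $(1+\|x\|^2)^d$ dominates $(1+\|x\|^2)^{d-1}$ times the identity. So (5) is convex for a large enough $\Lambda$, and $\beta^i(v)$ has regret $O(h)$ against that profile. Here $\Lambda$ and the hidden factors have polynomial bit length and do not depend on $h$.

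Let $w_v(\mu)$ be the weights of multilinear interpolation on the grid, and define
$$F(\mu)=\sum_vw_v(\mu)\,\varphi\big(\beta^1(v),\dots,\beta^n(v)\big).$$
The dimension is fixed, so only constantly many weights are nonzero, and Fact 3 applies to $F$. Given $\mu$ with $\|F(\mu)-\mu\|_\infty\le h$, let each player $i$ independently play $\beta^i(v)$ with probability $w_v(\mu)$. This profile has moment vector $F(\mu)$, which is within $2h$ of every $v$ used. Hence all its atoms have regret $O(h)$. This proves the first statement.

For $n=2$, fix the two supports $\Sigma^1,\Sigma^2$ just obtained, and let their probabilities vary. Minimize $y\ge0$ subject to the equilibrium inequalities
$$\mathbb E_{x^{-i}}\Phi(s,x^{-i})\le\mathbb E_{x^{-i}}\Phi(\hat x,x^{-i})+y\qquad(i=1,2,\ s\in\Sigma^i,\ \hat x\in\mathcal X^i).$$
This linear program has constantly many variables, and integer coefficients whose bit length is polynomial and independent of $h$. By Cramer's rule, its value is either $0$ or at least $2^{-\mathrm{poly}}$. The value is $O(h)$, so it is $0$ for small enough $h$. Best responses separate the inequalities at every point that satisfies the probability constraints. The ellipsoid method [17] therefore finds an optimal solution in polynomial time, and that solution is an exact equilibrium. ∎

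This completes the proof of Theorem 1.

### 5.2 Applications

*Pure Equilibria.* In the games of Theorem 1(i.), a PNE exists and the oracle of ZERO Regrets runs in polynomial time. Nevertheless, finding any PNE is CLS-hard, because a PNE is also a mixed equilibrium. The difficulty thus arises before any welfare function is optimized.

*Problems of Arbitrary Size.* Every problem in CLS reduces to one least-squares game of fixed size. Examples include P-matrix linear complementarity, simple stochastic games, and approximate mixed equilibria of congestion games with any number of players [8].

*Gradient Descent.* Propositions 1–3, together with Section 4 and Proposition 5, also give a version of the theorem of [13] in which the description of the function has constantly many operations.

**Corollary 1.** *For every sufficiently large constant $G$, finding an $\varepsilon$-KKT point of a three-input network with $G$ wires, on a box with integer endpoints, is CLS-complete when all data are written in binary.*

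*Tractable Variants.* In fixed dimension, each of the following changes to Theorem 1(i.) makes the problem tractable.

(i.) If $\Phi$ is quadratic, a global minimizer can be found in polynomial time [2].

(ii.) If $\Phi$ is affine in $x^1$ and convex in $x^2$, some global minimizer has $x^1$ at a vertex of $\operatorname{conv}(\mathcal X^1)$. These vertices can be listed in polynomial time [7,24], and Fact 2 handles $x^2$.

(iii.) If the variables are real, global minimization is a semialgebraic problem of fixed size [4].

(iv.) If relative error $\varepsilon$ suffices, accept a best response only when it lowers $\Phi$ by more than an $\varepsilon$ fraction. Since $\Phi$ is a nonnegative integer, this stops after $O(\varepsilon^{-1}\log(2+\max\Phi))$ moves.

## 6 Concluding Remarks

From a constant dimension onwards, player-convex potential IPGs of degree four have the full complexity of continuous local search. A common objective, efficient best responses and randomization together give no polynomial algorithm, unless all of CLS is tractable.

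Our reduction needs large coefficients, and the constant $m_0$ is large; we have not tried to optimize it. The result therefore says nothing about the small benchmark instances on which existing algorithms perform well. We do not determine the smallest dimension at which mixed equilibria become CLS-hard. The first case to examine is that of two players with one variable each, where the whole game is a single bivariate polynomial.

## References

1. I. Anagnostides, I. Panageas, J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.
2. C. Ari, R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.
3. Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.
4. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
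5. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
6. M. Carvalho, A. Lodi, J. P. Pedroso. Computing equilibria for integer programming games. *European J. Oper. Res.* 303, 2022.
7. W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.
8. C. Daskalakis, C. Papadimitriou. Continuous local search. *SODA*, 2011.
9. J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel. Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* 31, 2006.
10. G. Dragotto, R. Scatamacchia. The ZERO Regrets algorithm: optimizing over pure Nash equilibria via integer programming. *INFORMS J. Comput.* 35, 2023.
11. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.
12. A. Fabrikant, C. Papadimitriou, K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.
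13. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2023.
14. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
15. J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.* 114, 2020.
16. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. Further collapses in TFNP. *CCC*, 2022.
17. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
18. S. Heinz. Complexity of integer quasiconvex polynomial optimization. *J. Complexity* 21, 2005.
19. P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM J. Comput.* 49, 2020.
20. L. Khachiyan, L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.
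21. A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.
22. M. Köppe, C. T. Ryan, M. Queyranne. Rational generating functions and integer programming games. *Oper. Res.* 59, 2011.
23. H. Lee, R. Hildebrand, W. Cai, İ. E. Büyüktahtakın. Best-response dynamics for integer programming games: complexity, convergence, and decentralized invasive species management. arXiv:2409.04078.
24. M. Hartmann. *Cutting Planes and the Complexity of the Integer Hull*. PhD thesis, Cornell University, 1989.
25. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. Syst. Sci.* 16, 1978.
26. D. Monderer, L. S. Shapley. Potential games. *Games Econ. Behav.* 14, 1996.
27. D. Nguyen, I. Pak. Short Presburger arithmetic is hard. *FOCS*, 2017.
28. S. Sagratella. Algorithms for generalized potential games with mixed-integer variables. *Comput. Optim. Appl.* 68, 2017.
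29. S. Sankaranarayanan. Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119.
30. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
31. D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

## Appendix: Hardness of LINE

An instance of END-OF-POTENTIAL-LINE [15] consists of circuits $S_0,P_0$ on bit strings and a circuit $V_0$ with nonnegative integer values. They satisfy $P_0(0)=0\ne S_0(0)$ and $V_0(0)=0$. A solution is a string $y$ of one of the following kinds:

(a) $P_0(S_0(y))\ne y$;

(b) $S_0(P_0(y))\ne y\ne0$;

(c) $S_0(y)\ne y$, $P_0(S_0(y))=y$ and $V_0(S_0(y))\le V_0(y)$.

Call $y$ *active* if $P_0(S_0(y))=y$ and $V_0(S_0(y))>V_0(y)$. If $0$ is not active, it is a solution.

Otherwise, take as nodes the pairs $(k,y)$ with $y$ active and $V_0(y)\le k<V_0(S_0(y))$. The origin is $(0,0)$. Join $(k,y)$ to $(k+1,y)$ if this is a node. If it is not, join $(k,y)$ to $(k+1,S_0(y))$, provided the latter is a node. This defines a layered graph whose neighbors are computable in polynomial time.

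If $(k,y)$ has no successor, then $y'=S_0(y)$ is inactive and $P_0(y')=y\ne y'$. So $y'$ is a solution of kind (a) or (c).

If $(k,y)\ne(0,0)$ has no predecessor, then $k=V_0(y)$ and $y\ne0$. Put $y'=P_0(y)$. If $S_0(y')\ne y$, then $y$ is of kind (b). Otherwise $y'$ is inactive and differs from $y$, so $y'$ is of kind (c). ∎
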